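# Video Streaming from Erasure-coded Storage: Optimal Decay of the Stall Duration Tail for Pareto, Lognormal and Weibull Video Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known bounds on video stalls in erasure-coded storage concern particular policies. This paper determines how fast the probability of stalling longer than $x$ can decay, as $x\to\infty$, over all policies for choosing servers, ordering segments and prefetching. The code and placement are arbitrary but fixed. Requests are Poisson, chunk service times are shifted exponential, and the load is stable and non-critical. Let $\kappa$ be the least number of extra streams that overloads the servers. If video lengths have a regularly varying tail $\bar F$ of index $-a<-1$, the optimal probability has order $x^{\kappa-1}\bar F(x)^\kappa$. Probabilistic scheduling with first-in-first-out service gives at least order $x\bar F(x)$. We find the exact constant without prefetching, and also with prefetching under a resource pooling condition. For lognormal and heavy-tailed Weibull lengths, we find the exact logarithmic asymptotics. The lower bounds allow advance knowledge of all requests, while the matching policies are online and use no traffic statistics. For regularly varying lengths, a further policy that knows the mean loads attains the optimal order at all large thresholds at once.

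## I. Introduction

Cloud storage systems use erasure codes to obtain reliability at low storage cost. When such a system streams video, each segment must be assembled from several servers before it can be played. A late segment stalls the viewer, and the total stall duration is a basic measure of quality of experience.

Al-Abbasi and Aggarwal [1] formulated this problem. They analyzed a policy that assigns each request to a random set of servers, each of which serves whole videos in first-in-first-out (FIFO) order. They left two questions open: how the servers should best be chosen, and what can be gained by serving segments out of order. Their bounds use moment generating functions, while their experiments draw video lengths from a Pareto distribution of shape 2. When lengths follow that distribution, FIFO service has infinite mean stall duration.

This paper answers both questions for the stall duration tail under heavy-tailed lengths. A long video needs only its playback rate, so it is harmless until enough other long videos overlap with it. The number needed, $\kappa$, comes from a linear program determined by the code, the placement and the load. A long overlap of $\kappa$ suitable videos forces a stall under every policy. We show that, to leading order, the damage can be confined to one viewer per overlap.

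Under the model of Section III and the load condition (3), the key contributions are as follows.

- For regularly varying lengths, we determine the order of the optimal tail for every code and placement. We obtain the exact constant without prefetching, and over all policies when the servers are pooled (Theorem 1).
- For lognormal lengths and Weibull lengths of shape below one, we determine the exact logarithmic asymptotics (Theorem 2). The same online policy attains the optimal decay in both theorems without knowing the length distribution.
- For regularly varying lengths, a policy that does not depend on the threshold makes finite every moment of the stall duration that any policy can make finite. This always includes the mean (Theorem 3).
- For Pareto lengths of shape $a>1$, we find the best tail exponent that an $(n,k)$ code with $n>k$ can give in a large system of identical servers (Corollary 1).

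Section II reviews related work, and Section III gives the model. Section IV describes overloads, and Section V presents the policy. Sections VI and VII treat the tail probability and the mean. Section VIII compares codes and access rules, and Section IX concludes.

## II. Related Work

*Latency and Stalls in Erasure-coded Storage:* Probabilistic scheduling was introduced in [2] and applied to streaming in [1]. Later work added parallel connections and caches [4], [5]. For file download with Pareto chunk sizes, [3, Sec. 4.5] shows that probabilistic scheduling attains the best tail index, $a-1$, in that model. Streaming permits the larger index $1+\kappa(a-1)$, because a video can be interleaved with others and need not be delivered at once. The set of demands that a code can support is its service rate region [8]. Our results show that this region also determines the optimal decay of the stall tail.

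*Scheduling for Streaming:* Combes, Sidi and Elayoubi [6] give lower bounds and order-optimal policies for one video sent over several links. Gardner, Borst and Harchol-Balter [7] study one server and jobs with progressive deadlines, where late content is lost.

*Queues with Heavy Tails:* The idea that overflow is caused by a minimal set of long sessions comes from the theory of fluid queues. The closest results are those of Zwart, Borst and Mandjes [9] and Borst and Zwart [10]. Mandjes and Borst [11] found the contrast between Weibull and lognormal sessions. These papers study the workload of one uncontrolled queue, whose tail in the regularly varying case has order $(x\bar F(x))^\kappa$. We optimize over policies in a network of coded servers, and the optimal stall tail is smaller by a factor $x$.

For ordinary jobs, tail-optimal scheduling is known for one server [12] and for identical parallel servers [13], [14]. There one large job causes the delay, and the optimal tail has order $\bar F(x)$. Our policy in Section VII borrows two ideas from this literature: favoring jobs that have received little service, and reserving capacity for the largest jobs [13], [14]. Serving traffic in frames is standard in switch scheduling [15].

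## III. System Model

We use the storage and playback model of [1], with the segment duration as the unit of time.

There are $m$ servers. Server $j$ sends one chunk at a time, without interruption. Its service times are shifted exponential with mean $1/\mu_j$. All service times are independent of each other and of the requests.

Videos with the same code and placement form a *group*, and there are $r$ groups. Group $i$ has a nonempty family $\mathcal R_i$ of nonempty *recovery sets* of servers. A segment is downloaded once the viewer has received its chunk from every server in some recovery set. For an $(n_i,k_i)$ maximum distance separable (MDS) code on a server set $\mathcal S_i$, the recovery sets are the $k_i$-subsets of $\mathcal S_i$. Each transmitted chunk serves one segment of one request.

Starting at time $0$, requests for group $i$ arrive as independent Poisson processes of rates $\lambda_i>0$. Their numbers of segments are independent copies of a positive integer variable $L$ with finite mean, which models a large catalog. Put
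$$\bar F(x)=\mathbb P(L>x),\qquad \lambda=\sum_i\lambda_i,\qquad \rho_i=\lambda_i\mathbb EL,\qquad \rho=(\rho_1,\dots,\rho_r).$$

A request arriving at time $s$ has *span* $[s,s+L)$. Its segment $q$ has *nominal time* $s+q-1$ and is downloaded at time $s+D^{(q)}$. With start-up delay $d_s$, the play time recursion of [1] gives the stall duration
$$\Gamma=\Big(\max_{q\le L}\big(D^{(q)}-(q-1)\big)-d_s\Big)^+. \tag{1}$$
Thus $\Gamma>x$ exactly when some segment is downloaded more than $x+d_s$ after its nominal time.

A *policy* decides which chunk each free server starts. It may randomize, request redundant chunks, leave requests unfinished, and know all future requests. It cannot serve a request before its arrival or foresee service times. As in [1], client buffers are unlimited. A policy is *online* if it uses only the past. It is *paced* if it never starts a chunk before the nominal time of its segment, that is, if it does not prefetch.

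The stall duration tail probability of a policy $\Pi$ is
$$p^\Pi(x)=\limsup_{T\to\infty}\frac{\mathbb E\,\#\{\text{requests arriving in }[0,T]\text{ with }\Gamma>x\}}{\lambda T}.$$
Let $p^*(x)$ be its infimum over all policies, and $p^*_{\rm paced}(x)$ its infimum over paced policies.

All asymptotics are for $x\to\infty$ with the system fixed. We write $|y|=\sum_i y_i$, and $\mathbf e_i$ for a unit vector. Positive constants $C$ and $c$ may change from line to line and depend only on the system and the law of $L$. A subscript marks further dependence. Standard facts on regular variation are taken from [17].

## IV. Overload of the Servers

For $y\in\mathbb R_+^r$, the least time needed to deliver $y_i$ segments of each group at the mean service rates is
$$g(y)=\min\Big\{t:\ z\ge0,\ \sum_{A\in\mathcal R_i}z_{iA}=y_i\ \ \forall i,\ \ \sum_i\sum_{A\in\mathcal R_i:\,j\in A}z_{iA}\le t\mu_j\ \ \forall j\Big\}. \tag{2}$$
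The function $g$ is monotone, positively homogeneous and subadditive, and $c|y|\le g(y)\le C|y|$. The service rate region is $\{g\le1\}$. Define
$$G(N)=\max_i g(\rho+N\mathbf e_i),\qquad \kappa=\min\{N\in\mathbb N:G(N)>1\}.$$
By convexity, $g(\rho+h)\le G(N)$ whenever $h\ge0$ and $|h|\le N$. We assume throughout that
$$g(\rho)<1\qquad\text{and}\qquad G(\kappa-1)<1. \tag{3}$$
The first condition is stability. The second excludes only the critical case $G(\kappa-1)=1$, whose analogue is also excluded in [9].

**Lemma 1.** *For MDS codes, let $w_i(U)=(k_i-|\mathcal S_i\setminus U|)^+$. Then*
$$g(y)=\max_{\emptyset\ne U\subseteq\{1,\dots,m\}}\frac{\sum_i y_iw_i(U)}{\sum_{j\in U}\mu_j}.$$

*Proof.* See Appendix A.

We call the servers *pooled* if there is a number $\bar\mu$ such that
$$g(\rho+y)=(|\rho|+|y|)/\bar\mu\qquad\text{for all }y\ge0\text{ with }|y|\le\kappa. \tag{4}$$
This always holds when there is one group. Section VIII gives an example with many groups.

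All our lower bounds on the optimal tail come from the next lemma.

**Lemma 2.** *Fix $\varepsilon,\theta>0$, and condition on the requests with $L>\sqrt x$. Let $I=[s,s+\omega]$, with $s\ge0$ and $\omega\ge\theta x$. Suppose that a set $\mathcal J$ of these requests has $Y_i$ segments of group $i$ with nominal times in $I$, none of which the policy may start before $s$. If*
$$g(\omega\rho+Y)>(1+\varepsilon)(\omega+x),$$
*then with probability $1-o(1)$ some request that belongs to $\mathcal J$ or arrives in $I$ has $\Gamma>x$. The error is uniform over policies, $I$ and $\mathcal J$.*

*Proof.* See Appendix B.

## V. Proposed Policy

For a large threshold $x$, let $\Delta=\lfloor x/\log x\rfloor$ and $\eta=(\log x)^{-1/2}$. *Frame* $f\ge0$ is the interval $[f\Delta,(f+1)\Delta)$. *Batch* $f$ consists of the segments with nominal times in frame $f$, except those deferred by the rules below. Let $B_f$ count its segments by group.

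Batch $f$ starts when both frame $f$ and batch $f-1$ have ended. Write $(f+1)\Delta+W_f$ for its starting time and $X_f$ for its duration, so that
$$W_0=0,\qquad W_{f+1}=(W_f+X_f-\Delta)^+. \tag{5}$$
The policy $\Pi_x$ has three rules.

1. **Access.** Take the batch together with up to $\eta\Delta$ deferred segments whose nominal times have passed, oldest first. These extra segments are not counted as members of the batch. Solve (2) for the combined counts, round each $z_{iA}$ up or down while preserving the group totals, and send the corresponding chunks.
2. **Timeout.** If the batch is unfinished at time $f\Delta+x$, end it and defer its undelivered segments.
3. **Shedding.** Call batch $f$ *critical* if $W_{f+1}>(1-\eta)x$ and $X_f>(1-\eta)\Delta$. After a critical batch, consider its requests that also have a segment in frame $f+1$. If there are any, choose the one with the highest-numbered segment in that frame, and defer all its remaining segments.

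This policy is online and paced. It uses only $x$, the recovery sets and the rates $\mu_j$.

The variant $\Pi_x^+$ also prefetches. Before rule 1, it moves later undeferred segments of requests that arrived before $(f+1)\Delta$ into batch $f$. It takes them in order of nominal time, until $W_f+g(B_f)\ge\Delta$ or none remains.

Under either policy, a request with no deferred segment has $\Gamma\le x$. Our upper bounds count every other request as stalled. Also,
$$W_{f+1}\le x-2\Delta,\quad\text{with equality if batch $f$ times out.} \tag{6}$$

**Lemma 3.** *Fix $\varepsilon\in(0,1)$ and a cutoff $\ell$ with $1\le\ell=o(\Delta)$. Let $Y_f$ count, by group, the segments of batch $f$ that belong to requests with $L>\ell$. Call frame $f$ regular if*
$$X_f\le(1+\varepsilon)g(B_f)+\varepsilon\Delta\qquad\text{and}\qquad B_f\le(1+\varepsilon)\Delta\rho+Y_f. \tag{7}$$
*Under either policy and for large $x$, each frame is regular with probability at least $1-Ce^{-c_\varepsilon\Delta/\ell}$. In a regular frame,*
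$$X_f\le(1+C\varepsilon)\,g(\Delta\rho+Y_f). \tag{8}$$

*Proof.* See Appendix C.

## VI. Stall Duration Tail Probability

### A. Regularly Varying Lengths

Suppose that $\bar F(tx)/\bar F(x)\to t^{-a}$ for every $t>0$, where $a>1$. Put
$$\Psi(x)=x^{\kappa-1}\bar F(x)^\kappa,\qquad \xi=1+\kappa(a-1),$$
so that $\Psi(x)=x^{-\xi+o(1)}$.

Consider $\kappa$ overlapping requests from groups $i_1,\dots,i_\kappa$, with ages $u_1,\dots,u_\kappa$ when the first of their spans ends. Over the preceding $\omega$ units of time, the service time they need together with the average traffic exceeds $\omega$ by
$$\Omega(u)=g\Big(\omega\rho+\sum_{l=1}^\kappa\min(u_l,\omega)\,\mathbf e_{i_l}\Big)-\omega. \tag{9}$$
Without prefetching, the relevant interval begins at the last arrival, so $\omega=\min_lu_l$. With prefetching, we take it to begin at the first arrival, so $\omega=\max_lu_l$. For these two choices, let $c_P$ and $c_F$ respectively denote
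$$\frac1{\lambda(\kappa-1)!}\sum_{i_1,\dots,i_\kappa}\lambda_{i_1}\cdots\lambda_{i_\kappa}\int_{(0,\infty)^\kappa}\mathbf 1\{\Omega(u)>1\}\,\frac a{u_1}\prod_{l=1}^\kappa u_l^{-a}\,du. \tag{10}$$
The first has the closed form
$$c_P=\frac{\sum_{i_1,\dots,i_\kappa}\lambda_{i_1}\cdots\lambda_{i_\kappa}\big[(g(\rho+\mathbf e_{i_1}+\dots+\mathbf e_{i_\kappa})-1)^+\big]^{\xi}}{\lambda\,(\kappa-1)!\,(a-1)^{\kappa-1}}.$$

**Theorem 1.** *Assume (3), and let $\bar F$ be regularly varying of index $-a<-1$. Then $0<c_F\le c_P<\infty$, and the following hold.*

*(i) For every code and placement,*
$$(c_F-o(1))\Psi(x)\le p^*(x)\le(c_P+o(1))\Psi(x).$$

*(ii) For every code and placement, $p^*_{\rm paced}(x)\sim p^{\Pi_x}(x)\sim c_P\Psi(x)$.*

*(iii) If the servers are pooled, then $p^*(x)\sim p^{\Pi_x^+}(x)\sim c_F\Psi(x)$.*

*Proof.* See Appendix D.

Prefetching and knowledge of future requests can therefore improve only the constant. With pooled servers, knowledge of future requests does not improve even that.

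### B. Lognormal and Weibull Lengths

**Theorem 2.** *Assume (3). Suppose that $Q=-\log\bar F$ is regularly varying of index $b\in[0,1)$ and that $Q(x)/\log x\to\infty$. Then*
$$-\log p^*(x)\sim-\log p^{\Pi_x}(x)\sim J\,Q(x),\qquad J=\min_{N\ge\kappa}\frac{N}{(G(N)-1)^b},$$
*where $N$ ranges over the integers.*

*Proof.* See Appendix E.

For lognormal lengths, $b=0$ and $J=\kappa$. For Weibull lengths of shape $b$, the minimizing $N$ can exceed $\kappa$, because more videos cause the same stall in less time.

## VII. Mean Stall Duration

The policy $\Pi_x$ is tuned to one threshold. To control the mean, we need one policy for all thresholds. Choose $\varepsilon>0$ with $(1+\varepsilon)G(\kappa-1)<1$. At the end of each unit slot, the policy $\Pi^\circ$ takes the segments whose nominal times lie in that slot and proceeds as follows.

1. It dispatches the segments of the $\kappa-1$ oldest of these requests, or all the segments if there are fewer requests. Let $h$ count them by group.
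2. It puts every other segment in a queue for its group, where lower segment numbers have priority. Queue $i$ receives an independent Poisson number of permits with mean $(1+\varepsilon)\rho_i$ and dispatches one segment per permit. Unused permits expire.
3. It solves (2) for $y=(1+\varepsilon)\rho+h$. Each dispatched segment of group $i$ is sent to recovery set $A$ with probability $z_{iA}/y_i$, independently. Servers send chunks in FIFO order.

Define the moment of order $s>0$ of the stall duration under $\Pi$ as $\int_0^\infty sx^{s-1}p^\Pi(x)\,dx$.

**Theorem 3.** *Under the assumptions of Theorem 1, $p^{\Pi^\circ}(x)=\Theta(\Psi(x))$. Hence a moment is finite under $\Pi^\circ$ if and only if it is finite under some policy. This holds for $s<\xi$ and fails for $s>\xi$. In particular, $\Pi^\circ$ has finite mean stall duration.*

*Proof.* See Appendix F.

Under the policy of [1], each server is an M/G/1 FIFO queue whose jobs are whole videos. In such a queue, with load $\varrho<1$ and a subexponential equilibrium service distribution, the waiting time tail is asymptotic to $\varrho/(1-\varrho)$ times the equilibrium tail [16]. Here that tail has order $x\bar F(x)$. By (1), the stall tail has at least this order, so the mean stall is infinite for Pareto lengths of shape $a\le2$.

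## VIII. Choice of Code and Access

Consider $m$ identical servers of rate $\mu$ and an $(n,k)$ MDS code. Place one group on each $n$-subset of the servers, with equal request rates. Fix the utilization $\varrho=k|\rho|/(m\mu)\in(0,1)$, and let the lengths be Pareto of shape $a>1$, rounded up to integers.

**Corollary 1.** *The optimal tail has order $x^{-1-\kappa(a-1)}$, with $\kappa$ as follows.*

*(i) If each request is tied to a uniformly random recovery set and $(1-\varrho)\mu$ is not an integer, then $\kappa=\lceil(1-\varrho)\mu\rceil$.*

*(ii) If access is unrestricted, $n>k$, and $m$ is sufficiently large, then $\kappa=\lceil n\mu/k\rceil$. No placement of this code has a larger $\kappa$.*

*Proof.* See Appendix G.

In a large system, one parity chunk thus makes the exponent independent of the utilization. Suppose also that chunk service time is proportional to chunk size, so that $\mu=k\mu_0$, where $\mu_0$ is the service rate for whole segments. Then (ii) gives $\kappa=\lceil n\mu_0\rceil$. Replication with $n/k$ copies, when this is an integer, uses the same storage and gives only $\lceil n\mu_0/k\rceil$.

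For an example, take the values $m=12$, $(n,k)=(10,4)$ and $a=2$ used in [1]. Let $\varrho=0.8$ and $\mu=72$, which corresponds to four-second segments and 18 chunks per second. In Lemma 1, the full server set has ratio $(172.8+|y|)/216$ at $\rho+y$. Every proper subset has ratio below $0.70$ when $y=0$ and below $0.92$ when $|y|=44$. By linearity, the servers are pooled and $\kappa=44$.

| Access | Service order | Stall tail |
|---|---|---|
| Uniform, fixed per request | FIFO by video | at least order $x^{-1}$ |
| Uniform, fixed per request | Optimal | order $x^{-16}$ |
| Optimal | Optimal | order $x^{-45}$ |

These are limiting decay rates. They are not estimates at thresholds shorter than a typical video.

## IX. Conclusions

For the heavy-tailed length distributions considered here, the optimal decay of the stall duration tail is determined by how extra streams push the load out of the service rate region. An online policy attains this decay without traffic statistics.

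Two cases remain open. For regularly varying lengths with prefetching but without pooling, we place the constant only between $c_F$ and $c_P$. The critical load $G(\kappa-1)=1$ is not covered.

## Appendix A: Proof of Lemma 1

Linear programming duality gives
$$g(y)=\max_{v\ge0,\ v\ne0}\frac{\sum_iy_i\min_{A\in\mathcal R_i}\sum_{j\in A}v_j}{\sum_j\mu_jv_j}.$$
Let $U_t=\{j:v_j>t\}$. The inner minimum is the sum of the $k_i$ smallest entries of $v$ on $\mathcal S_i$, which equals $\int_0^\infty w_i(U_t)\,dt$. The denominator equals $\int_0^\infty\sum_{j\in U_t}\mu_j\,dt$. The maximum is therefore attained at an indicator vector. ∎

## Appendix B: Proof of Lemma 2

Choose $\delta>0$ with $(1+\delta)/(1-\delta)<1+\varepsilon$. Consider the requests with $L\le\sqrt x$ that arrive in $[s,s+\omega-\sqrt x]$. They are independent of the conditioning, and all their nominal times lie in $I$. Their total length in group $i$ has mean $(1-o(1))\rho_i\omega$ and variance at most $\sqrt x\rho_i\omega$. It is therefore at least $(1-\delta)\rho_i\omega$ with probability $1-o(1)$.

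Since the policy cannot foresee service times, the chunks that server $j$ starts from time $s$ onward have i.i.d. service times. With probability $1-o(1)$, at most $(1+\delta)\mu_j(\omega+x)$ of them finish by time $s+\omega+x+d_s$.

Suppose that these events hold for all $i$ and $j$, and that none of these requests and no request of $\mathcal J$ has $\Gamma>x$. The recovery sets used for their segments then give a feasible point of (2). Hence
$$(1-\delta)g(\omega\rho+Y)\le(1+\delta)(\omega+x),$$
which contradicts the hypothesis. ∎

## Appendix C: Proof of Lemma 3

Condition on the history when batch $f$ starts. Server $j$ is assigned at most $\mu_jg(B_f)+C\eta\Delta+C$ chunks. It may also be finishing one chunk from a batch that timed out. For a shifted exponential distribution, that residual time is stochastically at most a fresh service time.

For large $x$, the finishing time of server $j$ is thus dominated by a sum of at most $\mu_j(g(B_f)+\varepsilon\Delta/4)$ fresh service times. Choose $\theta>0$ so that their logarithmic moment generating function at $\theta$ is at most $(1+\varepsilon)\theta/\mu_j$ for every $j$. By Chernoff's bound, the first inequality in (7) fails with probability at most $me^{-\theta\varepsilon\Delta/2}$.

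A request with $L\le\ell$ that contributes to batch $f$ arrives in $[f\Delta-\ell,(f+1)\Delta)$. The total length $Z_i$ of all group $i$ requests with $L\le\ell$ arriving there is compound Poisson, and
$$\log\mathbb Ee^{tZ_i/\ell}\le\rho_i(\Delta+\ell)(e^t-1)/\ell.$$
Taking $t>0$ small gives $\mathbb P(Z_i>(1+\varepsilon)\rho_i\Delta)\le e^{-c_\varepsilon\Delta/\ell}$. Finally, (8) follows from (7) and $g(\Delta\rho)\ge c\Delta$. ∎

## Appendix D: Proof of Theorem 1

Let $K=\lceil\log^2x\rceil$ and $H=K\Delta\sim x\log x$.

### 1. Counting overlaps

A *cluster* is a set of $\kappa$ requests whose spans have a common point. Let $t^*$ be the earliest end of these spans. Label the request that ends there by $1$, and let $u_l$ be the ages at $t^*$.

Extend the request process to a stationary one on $\mathbb R$. By the multivariate Mecke formula for Poisson processes, clusters have intensity
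$$\frac{\lambda_{i_1}\cdots\lambda_{i_\kappa}}{(\kappa-1)!}\,dt^*\ \mathbb P(L\in du_1)\prod_{l=2}^\kappa\bar F(u_l)\,du_l. \tag{11}$$
By translation invariance, their rate is the same whether they are located by $t^*$ or by their last arrival.

For either choice of $\omega$ and all sufficiently small $|\varepsilon|$,
$$\Omega(u)+\varepsilon\omega\le C\min_lu_l. \tag{12}$$
This is immediate for $\omega=\min u_l$. For $\omega=\max u_l$, removing the youngest request from (9) gives $\Omega\le C\min u_l-(1-G(\kappa-1))\omega$, and (3) applies.

On any half-line bounded away from zero, regular variation and Karamata's theorem give the following weak convergence of finite measures:
$$\frac{\mathbb P(L/x\in du)}{\bar F(x)}\to au^{-a-1}du,\qquad \frac{\bar F(xu)}{\bar F(x)}\,du\to u^{-a}du.$$
The function $\Omega+\varepsilon\omega$ is continuous and homogeneous of degree one, so its level set at $1$ has Lebesgue measure zero. By (11) and (12),
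$$\text{clusters with }\Omega+\varepsilon\omega>x\text{ have rate }(\lambda I(\varepsilon)+o(1))\Psi(x), \tag{13}$$
where $I(\varepsilon)$ is (10) with $\Omega+\varepsilon\omega$ in place of $\Omega$.

By (12) and dominated convergence, $I(\varepsilon)\to I(0)<\infty$ as $\varepsilon\to0$. Also $I(0)>0$, because $\Omega>0$ when all ages are equal and all requests belong to a group attaining $G(\kappa)$.

Since $\bar F(H)=o(\bar F(x))$ and $\mathbb E[L;L>H]=o(x\bar F(x))$, the following clusters have rate $o(\Psi(x))$:

- those counted in (13) that contain a request with $L>H$;
- those with $\min u_l>H$.

### 2. Lower bounds

Use $\omega=\max u_l$ for arbitrary policies and $\omega=\min u_l$ for paced policies. Consider the clusters with $t^*\ge H$ and $\Omega-\varepsilon\omega>(1+2\varepsilon)x$. By (12), all their members have $L\ge u_l\ge\theta x$ for a constant $\theta>0$.

Retain such a cluster if its members have $L\le H$ and no other request with $L\ge\theta x$ arrives within $3H$ of $t^*$. Given the cluster, the latter condition fails with probability $O(H\bar F(\theta x))=o(1)$. The retained clusters therefore have rate
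$$\big(\lambda I(-\varepsilon)(1+2\varepsilon)^{-\xi}+o(1)\big)\Psi(x).$$

Request $l$ has at least $\min(u_l,\omega)-1$ nominal times in $[t^*-\omega,t^*]$. None of these segments can be started before $t^*-\omega$. In the first case the request has not yet arrived, and in the second the policy is paced. Retention depends only on requests with $L>\sqrt x$, so Lemma 2 applies. With probability $1-o(1)$, some request arriving in $[t^*-H,t^*]$ has $\Gamma>x$.

The values of $t^*$ for two retained clusters differ by more than $2H$, so these stalled requests are distinct. Letting $\varepsilon\to0$ proves the lower bounds with constants $c_F$ and $c_P$.

### 3. Reduction of the upper bounds to clusters

This step applies to both $\Pi_x$ and $\Pi_x^+$.

The expected number of requests arriving in $[0,T]$ with $L>\sqrt T$ is $o(T)$. It therefore suffices to count deferrals caused by the first $(1+o(1))T/\Delta$ batches, where this limit is in $T$. Batch $f$ can cause deferrals for at most $R_f$ requests, where $R_f$ is the number of spans meeting frame $f$. This variable is Poisson with mean $O(\Delta)$.

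Apply Lemma 3 with $\ell=x/\log^3x$, and call a request *long* if $L>\ell$. The *window* of $f$ consists of the frames $\max(0,f-K^2),\dots,f$. The number of long spans meeting it is Poisson with mean at most
$$\nu=\lambda\,\mathbb E[L+(K^2+1)\Delta;\ L>\ell]=x^{1-a+o(1)}.$$
Call $f$ *good* if all frames in its window are regular and at most $M$ long spans meet the window. For a sufficiently large constant $M$, independent of $\varepsilon$,
$$\mathbb P(f\text{ is not good})\le CK^2e^{-c_\varepsilon\log^2x}+\nu^{M+1}=O(\Psi^4).$$
By the Cauchy–Schwarz inequality, batches that are not good contribute $O(\Psi^2)$ to the tail probability.

In the window of a good $f$, every batch has $g(B_t)\le C\Delta$ and $X_t\le C\Delta$. Here we use that a batch containing prefetched segments has $g(B_t)\le\Delta+C$. For small $\varepsilon$, (3) and (8) also give
$$X_t\le(1-c)\Delta\quad\text{if batch $t$ has no prefetched segments and fewer than $\kappa$ long requests.} \tag{14}$$
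A critical batch $t$ in this window has $W_t>(1-\eta)x-C\Delta>\Delta$. It therefore has no prefetched segments and, by (14), at least $\kappa$ long requests.

*After a critical batch $t$, one of its long requests belongs to no later batch.* This is clear if one of them has no segment in frame $t+1$. Otherwise, each has in that frame either its last segment or a segment numbered above $\Delta$. Both numbers exceed $\ell$, so the request chosen by rule 3 is long. It follows that the window contains at most $M$ critical batches.

*A good batch $f$ does not time out.* Suppose it does. Let $f'$ be the first index in the window such that $W_{f'+1},\dots,W_{f+1}$ all exceed $(1-\eta)x$. Each noncritical batch in $[f',f]$ lowers $W$ by at least $\eta\Delta$. By (6),
$$x-2\Delta=W_{f+1}\le W_{f'}+CM\Delta-(f-f'+1-M)^+\eta\Delta.$$
If $W_{f'}\le(1-\eta)x$, this is impossible because $\Delta=o(\eta x)$. Otherwise $f'=f-K^2$, and the right side is negative.

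It remains to count the good critical batches, each of which sheds at most one request. Those whose window meets more than $\kappa$ long spans contribute at most $\nu^{\kappa+1}/(\lambda\Delta)=o(\Psi)$.

For each of the others, the window meets exactly $\kappa$ long spans, and all these requests belong to batch $f$. Different such batches give different sets of requests, since one member belongs to no later batch. Let $s^+$ be the last arrival in the set and $t^*$ the earliest end, so that $t^*>f\Delta$. If $s^+\le(f-K)\Delta$, the set is a cluster with $\min u_l>H$, and such clusters are negligible.

We may thus assume that $s^+>(f-K)\Delta$. Steps 4 and 5 show that the set is then a cluster with
$$\Omega(u)+C\varepsilon\omega>(1-\varepsilon)x. \tag{15}$$
By (13), the tail probability is at most $(I(C\varepsilon)(1-\varepsilon)^{-\xi}+o(1))\Psi(x)$. Letting $\varepsilon\to0$ gives the upper bounds.

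### 4. Proof of (15) for $\Pi_x$

Let frame $f_0$ contain $s^+$. Inequality (14) applies to all earlier frames of the window. Either these go back to time zero or there are at least $K^2-K$ of them. In both cases, (5) and (6) give $W_{f_0}=0$.

Let $h$ count the $\kappa$ requests by group. By (5) and (8),
$$(1-\eta)x<W_{f+1}\le(t^*-s^++2\Delta)\,\big(g(\rho+h)-1+C\varepsilon\big)^+.$$
Hence $t^*>s^+$, and (15) holds with $\omega=t^*-s^+=\min u_l$.

### 5. Proof of (15) for $\Pi_x^+$ with pooled servers

Put $E=(f+1)\Delta$. Call a batch $t\le f$ *slack* if $W_t<\Delta$ and, once it is formed, the following holds: every undeferred segment with nominal time before $E$, of a request that arrived before $(t+1)\Delta$, has been placed in a batch up to $t$. Batch $f$ is not slack.

A batch that is not slack contains only segments with nominal times before $E$, and it satisfies $g(B_t)\ge\Delta-W_t$. For such a batch in the window, (5) and (7) give
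$$W_{t+1}-W_t+\Delta=\max(X_t,\Delta-W_t)\le g(B_t)+C\varepsilon\Delta\le\frac{|\rho|\Delta+|Y_t|}{\bar\mu}+C\varepsilon\Delta. \tag{16}$$
If $|Y_t|\le\kappa\Delta$, the last step follows from (4) and (7). Otherwise the batch contains prefetched segments, so $g(B_t)\le\Delta+C$, while $(|\rho|+\kappa)/\bar\mu>1$.

Let $f_0$ be the first index in the window such that none of the batches $f_0,\dots,f$ is slack. Put $A=f_0\Delta$. Summing (16) gives
$$W_{f+1}-W_{f_0}\le\frac{|\rho|(E-A)+\sum_{t=f_0}^f|Y_t|}{\bar\mu}-(1-C\varepsilon)(E-A). \tag{17}$$
Since $s^+>(f-K)\Delta$, the sum is at most $(\kappa-1)(E-A)+(K+1)\Delta$. If $f_0=f-K^2$, then by (3) the right side of (17) is less than $-x$, contrary to (6).

Thus either $f_0=0$, or batch $f_0-1$ lies in the window and is slack. In both cases $W_{f_0}\le C\Delta$, and only requests arriving at or after $A$ contribute to the sum. Let $n(v)$ count the long spans that begin at or after $A$ and contain $v$. For large $x$, (17) yields
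$$(1-\varepsilon)x<\int_A^E\Big(\frac{|\rho|+n(v)}{\bar\mu}-1+C\varepsilon\Big)dv.$$
For small $\varepsilon$, the integrand is positive when $n(v)=\kappa$ and negative otherwise. Hence all $\kappa$ requests arrive at or after $A$, and they form a cluster.

Now let $n(v)$ count these $\kappa$ spans on the whole line. Moving $A$ to their first arrival, and moving $E\ge s^+$ to $t^*$, can only increase the integral. By (4), the resulting integral equals $\Omega(u)+C\varepsilon\omega$ with $\omega=\max u_l$. This proves (15).

Together, the bounds give (i)–(iii), and (i) implies $c_F\le c_P$. ∎

## Appendix E: Proof of Theorem 2

The minimum defining $J$ exists because $G(N)\le CN$ for $N\ge1$ and $b<1$.

### 1. Lower bound

Fix $N\ge\kappa$, a group $i$ attaining $G(N)$, and $\theta>1/(G(N)-1)$. Divide time into intervals of length $\omega=\theta x$. In each interval, with probability at least $c_N\bar F(\omega)^N$, some $N$ requests of group $i$ with $L>\omega$ arrive during the first unit of time. They have $Y\ge N(\omega-2)\mathbf e_i$, so Lemma 2 applies for small $\varepsilon$. Therefore
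$$p^*(x)\ge c_{N,\theta}\,\bar F(\theta x)^N/x.$$
This gives $\limsup(-\log p^*(x))/Q(x)\le N\theta^b$. Optimizing over $\theta$ and $N$ gives the bound $J$.

### 2. Upper bound

Under $\Pi_x$, batch $f$ causes deferrals only if $W_{f+1}>(1-\eta)x$. Fix $0<J'<J''<J$. We show that, for every sufficiently small $\varepsilon$ and uniformly in $f$,
$$\mathbb P(W_{f+1}>(1-\eta)x)\le3e^{-(1-\varepsilon)J'Q(x)} \tag{18}$$
for large $x$. This suffices by the counting at the start of Appendix D.3 and Hölder's inequality, since every fixed $L^p$ norm of $R_f$ is $O(\Delta)$.

We have $\mathbb P(L=q)\le e^{-Q(q-1)}$, $Q(q-1)\sim Q(q)$ and $\log q=o(Q(q))$. Hence
$$\mathbb E[L^2e^{tQ(L)}]<\infty\qquad\text{for every }t<1. \tag{19}$$

Take the window to be the frames $\max(0,f-K),\dots,f$, and put $\ell=\log x$. Call a request *medium* if $\ell<L\le\delta x$ and *long* if $L>\delta x$. The constant $\delta\in(0,1)$ is chosen after $\varepsilon$. We use three events.

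*(a) Every frame of the window is regular.* By Lemma 3 and $b<1$, this fails with probability $o(e^{-JQ(x)})$.

*(b) For every $n$, the last $n$ frames of the window contain at most $\varepsilon(n\Delta+x)$ medium segments.* Put $\theta=Q(\delta x)/(2\delta x)$. The function $Q(q)/q$ is regularly varying of negative index, so it is asymptotic to a nonincreasing function. Thus $\theta q\le2Q(q)/3$ for $\ell<q\le\delta x$ and large $x$. By (19),
$$\mathbb E[e^{\theta L}-1;\ \ell<L\le\delta x]\le\theta\,\mathbb E[Le^{2Q(L)/3};\ L>\ell]=o(\theta).$$
The relevant requests arrive in an interval of length at most $n\Delta+x$. By Chernoff's bound, (b) fails with probability at most
$$(K+1)e^{-\theta\varepsilon x/2}=\exp\big(-(\varepsilon\delta^{b-1}/4+o(1))Q(x)\big).$$
This is $o(e^{-JQ(x)})$ when $\delta$ is small enough.

*(c) The long spans meeting the window satisfy $\sum(L/x)^b<J'$.* Let $\chi(L)=\min\{(L/x)^b,J\}$. If (c) fails, then $\sum\chi(L)\ge J'$. The uniform convergence theorem for regularly varying functions and the monotonicity of $Q$ give
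$$(1-\varepsilon)\chi(L)Q(x)\le(1-\varepsilon/2)Q(L)\qquad\text{for all }L>\delta x.$$
The logarithmic moment generating function of $\sum\chi(L)$ at $(1-\varepsilon)Q(x)$ is therefore at most
$$\lambda\,\mathbb E\big[(L+(K+1)\Delta)e^{(1-\varepsilon/2)Q(L)};\ L>\delta x\big],$$
which tends to zero by (19). So (c) fails with probability at most $2e^{-(1-\varepsilon)J'Q(x)}$.

Suppose that all three events hold, and let $N_t$ count the long spans meeting frame $t$. Summing (8) over the last $n$ frames gives
$$\sum_t(X_t-\Delta)\le\Delta\sum_t\psi(N_t)+C\varepsilon x,\qquad \psi(N)=(1+C\varepsilon)G(N)-1+C\varepsilon,$$
where $C$ does not depend on $\delta$.

If $b=0$, then (c) gives $N_t<\kappa$, so $\psi(N_t)\le-\varepsilon$ by (3).

If $b>0$, then $G(N)-1\le(N/J)^{1/b}$ for all $N$. Since $G(0)<1$ and $G(N)\le CN^{1/b}$ for $N\ge1$, small $\varepsilon$ gives $\psi(N)\le(N/J'')^{1/b}-\varepsilon$ for all $N\ge0$. Minkowski's inequality with exponent $1/b$ gives
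$$\Delta\sum_tN_t^{1/b}\le\Big(\sum(L+2\Delta)^b\Big)^{1/b}\le(1+o(1))(J')^{1/b}x.$$

In both cases, for sufficiently small $\varepsilon$ and every $n$,
$$\sum_t(X_t-\Delta)\le(1-\varepsilon)x-\varepsilon n\Delta.$$
Unroll (5) over the window. The initial wait is zero if the window starts at time zero. Otherwise it is at most $x<\varepsilon K\Delta$. We obtain $W_{f+1}\le(1-\varepsilon)x<(1-\eta)x$, which proves (18). ∎

## Appendix F: Proof of Theorem 3

The lower bound is Theorem 1(i). For large $x$, a request with $\Gamma>x$ has a segment that waits more than $x/3$ in its group queue, or else one that spends more than $x/3$ at the servers. As in Appendix D.3, it suffices to count such segments over $T+o(T)$ slots.

*Delay at the servers.* For an upper bound, attach a dummy segment to every unused permit. Given the requests, the amounts of work $V_t$ sent to a server in successive slots are independent. They have finitely many possible distributions. Each has a finite moment generating function near zero and mean at most $(1+\varepsilon)G(\kappa-1)<1$.

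For some $\theta>0$, the quantity $\mathbb Ee^{\theta(V_t-1)}$ is thus bounded below one, uniformly in $t$. A Chernoff bound, summed over the start of the busy period, shows that the workload has a uniformly exponential tail. By the Cauchy–Schwarz inequality, delay at the servers contributes an exponentially small amount to $p^{\Pi^\circ}(x)$.

*Segments numbered at most $\delta x$.* Call these segments *early*. They have priority in their group queue. Suppose that an early segment of a given slot waits more than $x/3$ in queue $i$. Then, for some $n\ge x/3$, the early segments of group $i$ outnumber its permits in the $n$ slots ending $\lfloor x/3\rfloor$ slots later.

Put $\gamma=(a-1)/2$ and $\theta=\gamma\log(\delta x)/(\delta x)$. Since $\log q/q$ decreases for $q\ge3$, we have $e^{\theta\min(L,\delta x)}\le CL^\gamma$. Also $\mathbb EL^{1+\gamma}<\infty$.

A request contributes $Z\le\min(L,\delta x)$ early segments to the $n$ slots, and the integral of $Z$ over its arrival time is at most $nL$. Use $e^{\theta Z}-1\le\theta Ze^{\theta Z}$ and dominated convergence. The logarithmic moment generating function at $\theta$ of the total number of early segments is then at most
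$$n\theta\lambda_i\,\mathbb E[Le^{\theta\min(L,\delta x)}]=(1+o(1))n\theta\rho_i.$$
That of the number of permits, at $-\theta$, equals $-(1-o(1))n\theta(1+\varepsilon)\rho_i$. The event therefore has probability at most
$$\sum_{n\ge x/3}e^{-n\theta\varepsilon\rho_i/2}=O\big(x(\delta x)^{-\gamma\varepsilon\rho_i/(6\delta)}\big).$$
Fix $\delta$ so small that this is $O(\Psi^4)$ for every $i$. The number of segments in a slot is Poisson with bounded mean. By the Cauchy–Schwarz inequality, early segments contribute $O(\Psi^2)$.

*Segments numbered above $\delta x$.* Suppose that a request arriving at time $s$ places such a segment in a group queue. Then $L>\delta x$, and at least $\kappa-1$ earlier requests have spans extending beyond $s+\delta x-2$. The number of earlier requests with this property is independent of $L$. It is Poisson with mean at most
$$\lambda\int_{\delta x-2}^\infty\bar F(u)\,du=O(x\bar F(x)).$$
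The fraction of such requests is therefore $O\big(\bar F(x)(x\bar F(x))^{\kappa-1}\big)=O(\Psi(x))$.

This proves $p^{\Pi^\circ}=\Theta(\Psi)$. The statements about moments follow by integration, using Theorem 1(i) and $\xi>1$. ∎

## Appendix G: Proof of Corollary 1

For (i), treat each pair of a group and a chosen recovery set as a new group with that single recovery set. Every server has mean load $\varrho\mu$, so $G(N)=\varrho+N/\mu$. Condition (3) holds, and Theorem 1 applies.

For (ii), Lemma 1 with $U=\mathcal S_i$ gives $g(\rho+N\mathbf e_i)>Nk/(n\mu)$ for every placement. Hence $\kappa\le\lceil n\mu/k\rceil$.

Conversely, fix an integer $N<n\mu/k$, and spread $N$ extra streams evenly over $\mathcal S_i$. Each of these servers receives load $Nk/n<\mu$. Since $n>k$, a group sharing at most one server with $\mathcal S_i$ can spread its load evenly over its servers outside $\mathcal S_i$. By symmetry, each outside server then receives load at most $\varrho\mu m/(m-n)$.

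The remaining groups form a fraction $O(m^{-2})$ of all groups, so their total load is $O(1/m)$. For large $m$, every server therefore has load below $\mu$, and $G(N)<1$. This proves both $\kappa=\lceil n\mu/k\rceil$ and (3), so Theorem 1 applies. ∎
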